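# Low-Coherence Label Embedding Is Nearly Optimal among Parallel Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Label embedding replaces a $C$-class problem by $n$ scalar regressions that can be solved in parallel. Zhang and Scott (2025) showed that $n=O(\gamma^{-2}\log C)$ outputs give consistency under a Massart margin $\gamma$. We ask how much could be gained by allowing every output its own bounded convex loss, together with an arbitrary decoder. Let $K$ be the constant in the resulting excess risk bound. We prove that the best possible $K$, with any number of outputs, is $\Theta(\min\{1/\gamma,C^2\})$. For $C\ge1/\gamma$, we prove that the best possible product $nK$ is $\gamma^{-1}\min\{C,\gamma^{-2}\log C\}$, up to a factor polylogarithmic in this quantity. Least squares with a low-coherence matrix matches both lower bounds at once. Examples show that the dimension bound must involve $K$, and that both bounds fail when the outputs are coupled.

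## 1 Introduction

A classifier over many labels is often assembled from scalar predictors. Each predictor is fitted separately, and a decoder combines their outputs at test time. One-vs-all, all-pairs and error-correcting output codes have this form. So does label embedding with the squared loss, which is why it can be distributed over many machines.

Two numbers describe such a method. The number of outputs $n$ measures its computational cost. The constant $K$ in the bound

$$\text{excess classification risk}\ \le\ K\cdot\text{excess surrogate risk}$$

measures how accurately the scalar problems must be solved. Zhang and Scott (2025) studied both under the Massart condition that the most likely label leads by at least $\gamma$. Their method uses $n=O(\gamma^{-2}\log C)$ outputs. Their stated constant has order $\gamma^{-2}$, and a short calculation improves it to $64/\gamma$.

Their method makes three choices: a linear embedding, the squared loss and nearest-neighbor decoding. There are reasons to hope that other choices do better. Consistent polyhedral losses satisfy linear excess risk bounds without any margin. Quantile losses depend nonlinearly on the class posterior, so dimension bounds for linear embeddings do not apply to them.

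This paper shows that such changes gain little. For $C\ge1/\gamma$, every method built from separately trained bounded convex scalar problems satisfies

$$K\gtrsim\frac1\gamma,\qquad nK\gtrsim\frac{\min\{C,\ \gamma^{-2}\log C\}}{\gamma\,\log^4(K/\gamma)} .$$

Thus no number of additional outputs improves on low-coherence least squares by more than a constant factor in $K$. Any saving in outputs beyond logarithmic factors costs a proportional increase in $K$.

## 2 Related work

### 2.1 Label embedding and reductions

**Output codes.** Coding reductions were developed by Dietterich and Bakiri (1995) and Allwein et al. (2000). Langford and Beygelzimer (2005) used $O(C)$ regressions to obtain excess risk at most $4\sqrt r$, where $r$ is the average excess risk of the regressions. Hsu et al. (2009) compressed sparse label vectors. Zhang and Scott (2025) treated arbitrary posteriors through coherence.

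**Sequential training.** The tournaments of Beygelzimer et al. (2009) remove the square root. Their later subproblems depend on the solutions of earlier ones. Their lower bounds on the regret ratio are the constants $2$ and $3-2/C$. We consider subproblems fixed in advance, and obtain bounds that grow with $C$.

**Linear sketches.** For least squares, the population minimizer is a linear sketch of the posterior. Lower bounds for deterministic linear sketches are discussed and extended by Nelson et al. (2012). The closest bound to ours is the rank bound of Alon (2009). These results do not cover general convex losses, and Section 4 gives a loss that violates the corresponding dimension bound.

### 2.2 Excess risk bounds

Ramaswamy and Agarwal (2016) proved that full consistency requires $C-1$ outputs. Their argument moves the posterior in the kernel of a matrix of subgradients, which is also our starting point. Agarwal and Agarwal (2015) obtained low-dimensional surrogates under low noise from quantiles. Struminsky et al. (2018) and Nueve et al. (2024) studied trade-offs with consistency for particular surrogates.

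Square-root lower bounds are known for losses with suitable smoothness and strong convexity (Frongillo and Waggoner, 2021), and for proper losses (Bao and Takatsu, 2024). We assume no smoothness. In particular, our bounds apply to polyhedral losses, for which Frongillo and Waggoner prove linear bounds with problem-dependent constants.

## 3 Limits of separable surrogates

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$. Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, with class posterior $\eta(x)$. Logarithms are natural, and $\lesssim$ and $\gtrsim$ hide positive absolute constants.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | Number of outputs | $\gamma$ | Massart margin |
| $\ell$, $\beta$ | Surrogate and decoder | $K$ | Excess risk constant |
| $\mathcal E_{01}$ | Excess classification risk | $\mathcal E_\ell$ | Excess surrogate risk |

We recall coherence, state the problem, record what label embedding achieves, and then give the lower bounds. All proofs are in the appendix.

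### 3.1 Matrix coherence

An $n\times C$ matrix $G$ with unit columns $g_y$ has coherence $\lambda=\max_{y\ne y'}|\langle g_y,g_{y'}\rangle|$. Random sign matrices achieve coherence at most $\lambda$ with $n=O(\lambda^{-2}\log C)$. For $C^{-1/2}\le\lambda\le1/4$, Alon (2009) shows that $n\gtrsim\lambda^{-2}\log C/\log(1/\lambda)$ is necessary.

### 3.2 Problem statement

**Definition 1.** A *separable surrogate with $n$ outputs* is a loss

$$\ell(u,y)=\sum_{i=1}^n w_i\,\ell_i(u_i,y),\qquad u\in[0,1]^n,$$

where $w_i\ge0$, $\sum_iw_i=1$, and each $\ell_i(\cdot,y):[0,1]\to[0,1]$ is convex and continuous. A *decoder* is any measurable map $\beta:[0,1]^n\to\mathcal Y$.

The dependence of $\ell_i$ on $i$ and $y$ is unrestricted. Some normalization is necessary, since rescaling $\ell$ rescales $K$. Ours measures a weighted average of the excess risks of bounded subproblems. A loss on $\mathbb R$ can be restricted to any compact interval that contains a minimizer for every posterior, and then rescaled.

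For measurable $f:\mathcal X\to[0,1]^n$, let $\mathcal E_\ell(f)$ be its $\ell$-risk minus the infimum over all measurable functions. Let $\mathcal E_{01}(f)$ be the classification risk of $\beta\circ f$ minus the Bayes risk.

**Definition 2.** A probability vector has *margin $\gamma$* if one entry exceeds every other entry by at least $\gamma$. For $K\ge1$, the pair $(\ell,\beta)$ is *$(\gamma,K)$-calibrated* if

$$\mathcal E_{01}(f)\le K\,\mathcal E_\ell(f)$$

for every $f$ and every $P$ under which $\eta(X)$ has margin $\gamma$ almost surely.

The noise condition of Zhang and Scott also permits exact ties among the top labels. Our lower bounds therefore hold under their definition too.

### 3.3 Learning algorithms

A separable surrogate specifies a parallel algorithm: fit each $f_i$ using $\ell_i$, and return $\beta\circ(f_1,\dots,f_n)$.

This includes reductions to cost-sensitive binary classification with fixed, label-dependent costs. Extend each cost affinely from $\{0,1\}$ to $[0,1]$, and round the outputs before decoding. Rounding at most doubles each excess risk, so the lower bounds below apply up to a factor of two.

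Label embedding with $G\in\{\pm n^{-1/2}\}^{n\times C}$ is the case

$$w_i=\frac1n,\qquad \ell_i(t,y)=\Big(t-\frac{1+\sqrt n\,G_{iy}}2\Big)^2 .$$

With $p=(2u-\mathbf 1)/\sqrt n$, this gives $\ell(u,y)=\frac14\|p-g_y\|_2^2$. The decoder selects the column nearest to $p$. The following benchmark is a small sharpening of the analysis of Zhang and Scott.

**Proposition 3.** *If $G$ has coherence $\lambda$, then $\mathcal E_{01}(f)\le2\lambda+4\sqrt{\mathcal E_\ell(f)}$ for all $P$ and $f$. For $0<\gamma\le1$ and $\lambda\le\gamma/4$, the method is $(\gamma,64/\gamma)$-calibrated. Such a matrix exists with $n\le\min\{2C,\lceil64\gamma^{-2}\log C\rceil\}$.*

### 3.4 Lower bounds under low noise

The first bound holds for any number of outputs.

**Theorem 4.** *Let $0<\gamma\le1/5$. Every $(\gamma,K)$-calibrated separable surrogate satisfies*

$$K\gtrsim\min\{1/\gamma,\ C^2\}.$$

Both branches are attained: the first by Proposition 3, and the second by all-pairs (Section 4). Our main result also accounts for the dimension.

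**Theorem 5.** *There is an absolute constant $\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$ and $C\ge1/\gamma$, then every $(\gamma,K)$-calibrated separable surrogate with $n$ outputs satisfies*

$$nK\ \gtrsim\ \frac1{\gamma\log^3(K/\gamma)}\ \min\Big\{C,\ \frac{\log C}{\gamma^2\log(1/\gamma)}\Big\}.$$

Put $B=\gamma^{-1}\min\{C,\gamma^{-2}\log C\}$. If $nK\le B$, then $\log(K/\gamma)\lesssim\log B$. Proposition 3 and Theorem 5 therefore give

$$\frac{B}{\log^4B}\ \lesssim\ \inf nK\ \lesssim\ B .$$

Among surrogates with the optimal constant $K=O(1/\gamma)$, low-coherence embedding has the fewest outputs up to a factor $O(\log^4(1/\gamma))$. This factor does not depend on $C$.

The proof constructs two posteriors with different modes and a common near-minimizer. It has three ingredients.

1. Convexity makes the label gradients of each output monotone, so they can be approximated by a subspace of moderate dimension.
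2. We construct a perturbation that is orthogonal to this subspace, has small $\ell_1$ norm, and changes the mode. It is generated by a contraction, so it does not amplify the approximation error.
3. A random Zipf tail in the posterior makes it unlikely that any given output is sensitive to the remaining error.

### 3.5 Consequences for arbitrary distributions

The main theorem of Zhang and Scott implies a bound consisting of an irreducible error and a square-root term. The same limits apply to bounds of that form.

**Corollary 6.** *Let $\varepsilon>0$ be below a sufficiently small absolute constant, and let $C\ge1/\varepsilon$. Suppose a separable surrogate satisfies $\mathcal E_{01}(f)\le\varepsilon+\sqrt{A\,\mathcal E_\ell(f)}$ for all $P$ and $f$. Then*

$$A\gtrsim1,\qquad nA\gtrsim\frac{\min\{C,\ \varepsilon^{-2}\log C\}}{\log^4(A/\varepsilon^2)} .$$

A version of Theorem 4 also holds under another normalization. Let $W_y$ be the $w$-weighted sum of the total variations of the functions $\ell_i(\cdot,y)$. For binary subproblems, this is the total importance weight of an example with label $y$. Beygelzimer et al. (2009) divide the excess surrogate risk by $\mathbb EW_Y$.

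**Proposition 7.** *Let $0<\gamma\le1/5$ and $W\ne0$. If $\mathcal E_{01}(f)\,\mathbb EW_Y\le K\mathcal E_\ell(f)$ for all $f$ and all $P$ with margin $\gamma$, then*

$$K\gtrsim\min\Big\{C,\ \frac1{\gamma\log^2(1/\gamma)}\Big\}.$$

Letting $\gamma\to0$ shows that subproblems fixed in advance have regret ratio $\Omega(C)$. Error-correcting tournaments achieve a constant ratio, so their sequential training is necessary.

## 4 Examples

**Proposition 8.** *Let $0<\gamma\le1$.*

1. *All-pairs is a separable surrogate that is $(\gamma,C^2)$-calibrated.*
2. *Quantile regression gives a separable surrogate with $n=\lceil8/\gamma\rceil$ that is $(\gamma,128C/\gamma)$-calibrated.*
3. *The loss $1-u_y$, with $u$ constrained to the probability simplex and with argmax decoding, satisfies the inequality of Definition 2 with $K=\sqrt{12/\gamma}$.*

These are familiar losses, and the second follows the idea of Agarwal and Agarwal (2015). We include them to delimit the theorems.

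The second example has a dimension independent of $C$, so $K$ cannot be removed from Theorem 5. Taking $C\asymp\gamma^{-2}$ shows that the dependence on $K$ must be polynomial: a bound $n(K\gamma)^\alpha\gtrsim\gamma^{-2}/\mathrm{polylog}(K/\gamma)$ is false for every $\alpha<1/2$.

In the third example, the outputs interact only through the constraint $\sum_yu_y=1$. For $C\asymp\gamma^{-2}$, it violates the conclusions of both theorems by a polynomial factor.

## 5 Conclusion and future work

Among separately trained convex scalar predictors with $C\ge1/\gamma$, low-coherence least squares has the optimal excess risk constant up to an absolute factor. It has the optimal product of dimension and constant up to logarithmic factors.

The full trade-off for $K\gg1/\gamma$ is not determined here. For $C\asymp\gamma^{-2}$, the smallest valid exponent $\alpha$ in Section 4 lies between $1/2$ and $1$. It would also be useful to know how large a block of jointly trained outputs must be before the bounds fail.

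## 6 Limitations

The results concern a fixed surrogate that must work for every distribution with the given margin. They bound excess risk transfer, and are not sample complexity bounds. Theorem 5 uses the normalization in Definition 1; we have not proved it under that of Proposition 7. The absolute constants and logarithmic factors are not optimized.

## References

- A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.
- E. Allwein, R. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *JMLR*, 2000.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
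- A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. arXiv:0902.3176, 2009.
- T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- D. Hsu, S. Kakade, J. Langford and T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.
- J. Langford and A. Beygelzimer. Sensitive error correcting output codes. *COLT*, 2005.
- J. Nelson, H. Nguyễn and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.
- E. Nueve, B. Waggoner, D. Kimpara and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
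- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- M. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 1989.
- K. Struminsky, S. Lacoste-Julien and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.
- J. Zhang and C. Scott. Label embedding via low-coherence matrices. *TMLR*, 2025. arXiv:2305.19470.

## Appendix A: Proofs

For $\mu\in\mathbb R_+^C$ and a probability vector $\eta$, define

$$\rho(\mu)=\min_u\sum_y\mu_y\ell(u,y),\qquad \operatorname{reg}(u,\mu)=\sum_y\mu_y\ell(u,y)-\rho(\mu),$$

$$r(u,\eta)=\max_y\eta_y-\eta_{\beta(u)} .$$

The two excess risks are the expectations of $\operatorname{reg}$ and $r$. Taking constant $f$ and $\eta$ shows that $(\gamma,K)$-calibration is equivalent to $r\le K\operatorname{reg}$ for all $u$ and all $\eta$ with margin $\gamma$.

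Under margin $\gamma$, either $r=0$ or $r\ge\gamma$. Consequently,

$$r\le\frac\gamma2+\sqrt{A\operatorname{reg}}\quad\Longrightarrow\quad r\le\frac{r^2}\gamma\le\frac{4A}\gamma\operatorname{reg}.\tag{1}$$

We write $H_k=\sum_{j\le k}1/j$, and $e_y$ for the standard basis vectors.

### A.1 Proof of Proposition 3

Here $\operatorname{reg}(u,\eta)=\frac14\|p-G\eta\|_2^2$, and $|\langle G\eta,g_y\rangle-\eta_y|\le\lambda$ for every $y$. Let $a$ be a mode and $b$ the decoded label. Since $\langle p,g_a-g_b\rangle\le0$,

$$r-2\lambda\le\langle G\eta-p,\ g_a-g_b\rangle\le4\sqrt{\operatorname{reg}} .$$

Jensen's inequality gives the first claim, and (1) gives the second.

Columns of a Sylvester–Hadamard matrix give $\lambda=0$ with $n<2C$. For a random sign matrix, Hoeffding's inequality gives $\Pr(\lambda>\gamma/4)\le C(C-1)e^{-n\gamma^2/32}$. This is less than one when $n\ge64\gamma^{-2}\log C$. ∎

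### A.2 A two-point inequality

For $s\in(0,1)$, let $v_i(s)\in\mathbb R^C$ be the vector of right derivatives of the functions $\ell_i(\cdot,y)$ at $s$. Each entry is nondecreasing in $s$. Convexity and boundedness give

$$-\frac1s\le v_i(s)_y\le\frac1{1-s},\qquad\int_0^1|v_i(s)_y|\,ds\le2.\tag{2}$$

For $\mu,z\in\mathbb R^C$, set

$$J(\mu,z)=\sum_iw_i\int_0^1\Big(|\langle v_i(s),z\rangle|-|\langle v_i(s),\mu\rangle|\Big)_+ds .$$

This treats each scalar problem as a mixture of threshold decisions, in the spirit of Schervish (1989).

Call $(\mu,z)$ *admissible* if the vectors $\mu\pm z$ are nonnegative and have total mass at least one, and their normalizations have margin $\gamma$ and different modes.

**Lemma 9.** *If $\mu\pm z\ge0$ and $\operatorname{reg}(u,\mu)=0$, then*

$$\operatorname{reg}(u,\mu+z)+\operatorname{reg}(u,\mu-z)=J(\mu,z).$$

*In particular, $(\gamma,K)$-calibration implies $J(\mu,z)\ge\gamma/K$ for every admissible pair.*

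*Proof.* The left side equals $2\rho(\mu)-\rho(\mu+z)-\rho(\mu-z)$. A continuous convex function $F$ on $[0,1]$ satisfies

$$2\min F=F(0)+F(1)-\int_0^1|F'|.$$

By separability, $\rho(\mu)$ is therefore a linear function of $\mu$ minus $\frac12\sum_iw_i\int|\langle v_i(s),\mu\rangle|\,ds$. The identity follows from

$$|\alpha+t|+|\alpha-t|-2|\alpha|=2(|t|-|\alpha|)_+ .$$

For an admissible pair, $\beta(u)$ is wrong for at least one of the two normalized vectors. That vector has $\operatorname{reg}\ge\gamma/K$. Multiplying it by its original mass cannot decrease $\operatorname{reg}$. ∎

We also use the following fact. If a real random variable $\alpha$ has density at most $D$, then

$$\mathbb E(|t|-|\alpha|)_+\le Dt^2.\tag{3}$$

### A.3 Proofs of Theorem 4 and Proposition 7

*Proof of Theorem 4.* Let $(a,b,Y_1,\dots,Y_{C-2})$ be a uniformly random ordering of the labels. Independently, let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. With $\theta=5\gamma\le1$, put

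$$\mu=(2+U_0)(e_a+e_b)+\sum_{j=1}^{C-2}j^{-3/2}U_je_{Y_j},\qquad z=\theta(e_a-e_b).$$

The vectors $\mu\pm z$ are nonnegative and have mass between $4$ and $9$. Their largest entries, at $a$ and $b$ respectively, lead by $10\gamma$. The pair is thus always admissible.

Fix $i$ and $s$, and write $v=v_i(s)$. We bound the integrand of $J$ conditionally on the ordering.

*Case 1: $|v_a+v_b|\ge\frac12|v_a-v_b|$.* If $v_a=v_b$, the integrand vanishes. Otherwise, averaging over $U_0$ and using (3) bounds it by $2\theta^2|v_a-v_b|$. By (2), this case contributes at most $8\theta^2$ to $\mathbb EJ$.

*Case 2: $|v_a+v_b|<\frac12|v_a-v_b|$.* Put $x=\min\{|v_a|,|v_b|\}$. The two entries have opposite signs, so $|v_a-v_b|=|v_a+v_b|+2x$, and hence $|v_a-v_b|<4x$. Also $x\le2$. Indeed, by (2), the positive entry is at most $2$ when $s\le1/2$, and the negative entry is at least $-2$ when $s\ge1/2$.

Let $j^*$ be the first $j$ with $|v_{Y_j}|\ge x$, and let $j^*=\infty$ if there is none. If $j^*<\infty$, averaging over $U_{j^*}$ bounds the integrand by $16\theta^2x(j^*)^{3/2}$. Otherwise the integrand is at most $4\theta x$.

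The definitions of $x$ and $j^*$ make sense for every ordering. Given the set of the first $j+2$ labels, at most one choice of the pair $\{a,b\}$ gives $j^*>j$. Thus

$$\Pr(j^*>j)\le\binom{j+2}2^{-1},\qquad0\le j\le C-2.\tag{4}$$

Since $(j+1)^{3/2}-j^{3/2}\le\frac32\sqrt{j+1}$,

$$\mathbb E\big[(j^*)^{3/2};\,j^*<\infty\big]\le\sum_{j\ge0}\frac{3\sqrt{j+1}}{(j+1)(j+2)}<8 .$$

Combining the two cases with Lemma 9 yields

$$\frac\gamma K\le\mathbb EJ\le264\,\theta^2+8\theta\binom C2^{-1}.$$

Hence $1/K\lesssim\gamma+C^{-2}$. ∎

*Proof of Proposition 7.* Let $k=\min\{C,\lceil1/\gamma\rceil\}$. Repeat the construction using only $Y_1,\dots,Y_{k-2}$, with weights $1/(jH_k)$ in place of $j^{-3/2}$. The pair remains admissible.

Let $\bar v$ be the mean of $|v_y|$ over all labels. The number $x$ is at most half the sum of $|v_y|$ over the first $j+2$ labels. The conditioning used for (4) therefore gives

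$$\mathbb E[x;\,j^*>j]\le\frac{\bar v}{j+1},\qquad0\le j\le k-2.$$

In particular, $\mathbb E[xj^*;\,j^*<\infty]\le H_k\bar v$. The bound in Case 2 for finite $j^*$ is now $16\theta^2xj^*H_k$. Writing $\bar W$ for the mean of $W_y$ over all labels, we obtain

$$\mathbb EJ\le\Big(4\theta^2+16\theta^2H_k^2+\frac{4\theta}{k-1}\Big)\bar W .$$

On the other hand, the misclassified vector $\nu\in\{\mu\pm z\}$ in Lemma 9 satisfies

$$KJ\ge K\operatorname{reg}(u,\nu)\ge\gamma\langle W,\nu\rangle\ge\gamma(W_a+W_b).$$

Taking expectations gives $1/K\lesssim\gamma\log^2(1/\gamma)+1/C$. ∎

### A.4 Proof of the main theorem

The first lemma constructs the perturbation. Its case $p=1$ below is the kernel projection argument of Gluskin and Ganguly; see Nelson et al. (2012). The use of polynomial spaces follows Alon (2009). We need the additional conclusion that the matrix is a contraction.

For this we use the following theorem of Forster (2002). Suppose $m\ge h$ and every $h$ of the vectors $\phi_1,\dots,\phi_m\in\mathbb R^h$ are linearly independent. Then there is an invertible matrix $\Gamma$ such that the unit vectors $\psi_j=\Gamma\phi_j/\|\Gamma\phi_j\|_2$ satisfy $\sum_j\psi_j\psi_j^\top=(m/h)I$.

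**Lemma 10.** *Let $C,T\ge2$ be integers. There are integers $m\in[C/2,C]$ and $N\gtrsim\min\{C,\ T\log C/\log T\}$ with the following property. For every subspace $V\subseteq\mathbb R^m$ of dimension at most $N$, there is a symmetric matrix $Z$ such that*

$$0\preceq Z\preceq I,\qquad ZV=\{0\},\qquad\operatorname{tr}Z\ge\frac m2,\qquad\sum_{j,j'}|Z_{jj'}|\le2m\sqrt T .$$

*Proof.* If $C\ge2e(T+1)$, take

$$p=\Big\lfloor\frac{\log(C/2)}{\log(e(T+1))}\Big\rfloor,\qquad N=pT .$$

Otherwise take $p=1$ and $N=\min\{T,\lfloor C/2\rfloor\}\gtrsim C$. In both cases $N$ has the claimed size.

Let $h_d=\binom{N+d-1}d$ be the number of monomials of degree $d$ in $N$ variables. Then

$$2h_p\le C,\qquad1\le\frac{h_p}{h_{p-1}}=\frac{N+p-1}p\le T+1 .$$

In the first case, the inequality $2h_p\le C$ follows from $h_p\le(e(T+1))^p$.

Let $m$ be the largest multiple of $2h_p$ not exceeding $C$. Split the coordinates into blocks of size $2h_p$. Matrices that work for the restrictions of $V$ to the blocks combine into a block-diagonal matrix that works for $V$. We may therefore assume $m=2h_p$.

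Choose an $m\times N$ matrix $X$, with rows $x_j$, whose column space is $V$. Let $\phi_j$ list the monomials of degree $p-1$ evaluated at $x_j$. Monomials are linearly independent functions, so for a dense set of matrices $X$, every $h_{p-1}$ of the $\phi_j$ are independent. It suffices to treat such $X$. Indeed, the conditions on $Z$ other than $ZX=0$ define a compact set, and $ZX=0$ passes to limits.

Take $\Gamma$ and $\psi_j$ from Forster's theorem. The Gram matrix $S_{jj'}=\langle\psi_j,\psi_{j'}\rangle$ has $\|S\|_F^2=m^2/h_{p-1}$. Define

$$\mathcal W=\Big\{\Big(\frac{F(x_j)}{\|\Gamma\phi_j\|_2}\Big)_{j\le m}:\ F\text{ a homogeneous polynomial of degree }p\Big\}.$$

This space has dimension at most $h_p=m/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. For $l\le h_{p-1}$, let $D_l$ be the diagonal matrix with entries $(\psi_j)_l$. Set

$$Z=\sum_lD_l\Pi D_l,\qquad\text{so that}\qquad Z_{jj'}=S_{jj'}\Pi_{jj'} .$$

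Since $\sum_lD_l^2=I$, we have $0\preceq Z\preceq I$ and $\operatorname{tr}Z=\operatorname{tr}\Pi\ge m/2$. If $v\in V$, then $v_j$ is a linear form in $x_j$. Hence $D_lv\in\mathcal W$ for every $l$, and $Zv=0$. Finally, Cauchy–Schwarz gives

$$\sum_{j,j'}|Z_{jj'}|\le\|S\|_F\|\Pi\|_F\le m\sqrt{m/h_{p-1}}\le m\sqrt{2(T+1)}\le2m\sqrt T.\qquad∎$$

From now on we use only the first $m$ labels, and regard $v_i(s)$ as a vector in $\mathbb R^m$. The norms $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_2}$ refer to the uniform probability measure on these labels, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized. Put $\kappa(s)=1/(s(1-s))$, so that $\|v_i(s)\|_\infty\le\kappa(s)$ by (2).

**Lemma 11.** *Let $R\ge1$ and $0<\tau\le1/4$. There is a subspace $V$ with $\dim V\lesssim nR\log(1/\tau)$ and the following property. Whenever $s\in[\tau,1-\tau]$ and $v=v_i(s)$ has $\|v\|_{L_1}\ge\tau$, some $v'\in V$ satisfies*

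$$\|v-v'\|_{L_2}^2\le\frac{24\,\kappa(s)}R\|v\|_{L_1}.$$

*Proof.* Fix $i$, and let $v_i^+$ and $v_i^-$ be the positive and negative parts of $v_i$. The four functions

$$\log\big(\tau+\|v_i^+(s)\|_{L_1}\big),\quad-\log\big(\tau+\|v_i^-(s)\|_{L_1}\big),\quad\log s,\quad-\log(1-s)$$

are nondecreasing. Their sum $\Phi$ increases by $O(\log(1/\tau))$ on $[\tau,1-\tau]$. Group the points of this interval by the value of $\lfloor R\Phi\rfloor$, and choose one representative $s'$ from each group. Let $V$ be the span of all the vectors $v_i(s')$, over all $i$.

Within a group, each of the four functions changes by at most $1/R$. Let $v'=v_i(s')$, where $s'$ represents the group of $s$. Since $v_i^\pm$ are entrywise monotone,

$$\|v-v'\|_{L_1}\le(e^{1/R}-1)\big(\|v\|_{L_1}+2\tau\big)\le\frac6R\|v\|_{L_1}.$$

Also $\kappa(s')\le e\,\kappa(s)$, so $\|v-v'\|_\infty\le4\kappa(s)$. Multiplying the two bounds proves the claim. ∎

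The next lemma provides one random tail that smooths dense and sparse gradients alike. Detecting an $\ell_1$ norm through a maximum with heavy-tailed weights is an idea from precision sampling (Andoni et al., 2011).

**Lemma 12.** *Let $q\in\mathbb R^m$ have $\|q\|_\infty\le\kappa$ and $\sigma=\|q\|_{L_1}>0$. Let $Y_1,\dots,Y_k$ be uniform on $\{1,\dots,m\}$ and $U_1,\dots,U_k$ uniform on $[0,1]$, all independent. Put $\xi=H_k^{-1}\sum_jU_jq_{Y_j}/j$. Then for all real $\alpha$ and $t$,*

$$\mathbb E(|t|-|\alpha+\xi|)_+\le\frac{2H_kt^2}\sigma+\frac{\kappa|t|}{k\sigma}.$$

*Proof.* Let $M=\max_j|q_{Y_j}|/j$. For $x\ge\kappa/k$,

$$\sum_{j=1}^k\Pr(|q_{Y_1}|>jx)=\sum_{j=1}^\infty\Pr(|q_{Y_1}|>jx)\ge\frac\sigma x-1 .$$

By independence, $\Pr(M\le x)\le e^{1-\sigma/x}$. It follows that

$$\Pr(M\le\kappa/k)\le\frac\kappa{k\sigma},\qquad\mathbb E\big[M^{-1};\,M>\kappa/k\big]\le\int_0^\infty\min\{1,e^{1-\sigma y}\}\,dy=\frac2\sigma .$$

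Given the labels $Y_j$ with $M>0$, the variable $\xi$ has density at most $H_k/M$. Use (3) when $M>\kappa/k$, and the bound $|t|$ otherwise. ∎

*Proof of Theorem 5.* Set

$$\theta=52\gamma,\quad T=\lfloor(40\theta)^{-2}\rfloor,\quad L=\log(K/\gamma),\quad\tau=(\gamma/K)^3,\quad k=\lceil\tau^{-3}\rceil .$$

Take $m$ and $N$ from Lemma 10. For small $\gamma_0$, we have $T\ge2$, $m\ge8$, $L\ge1$ and $\tau\le1/4$.

Let $R\ge1$ be a parameter, and take $V$ from Lemma 11. We first show that, for an absolute constant $c_1$,

$$\dim V\le N\quad\Longrightarrow\quad\frac1K\le c_1\Big(\frac{\gamma L^2}R+\frac L{C^2}\Big).\tag{5}$$

Assume $\dim V\le N$, and take $Z$ from Lemma 10.

**Step 1: a random pair of posteriors.** Let $a,b$ be independent and uniform on $\{1,\dots,m\}$. Independently, draw $Y_j$ and $U_j$ as in Lemma 12. Put $\tilde e_y=e_y$ for $y\notin\{a,b\}$, and $\tilde e_a=\tilde e_b=(e_a+e_b)/2$. Define

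$$z=\theta Z(e_a-e_b),\qquad\mu=5(e_a+e_b)+\sum_{y\notin\{a,b\}}|z_y|e_y+\frac1{H_k}\sum_{j=1}^k\frac{U_j}j\,\tilde e_{Y_j}.$$

Let $\Omega$ be the event that $z_a-z_b\ge\theta/4$ and $\|z\|_1\le1$.

On $\Omega$, we have $a\ne b$, and the vectors $\mu\pm z$ are nonnegative with mass at most $13$. Their entries at $a$ and $b$ are at least $4$, and all other entries are at most $3$. Since $\mu_a=\mu_b$ and $z_a-z_b\ge13\gamma$, the pair is admissible.

The variable $Q=(z_a-z_b)/\theta=(e_a-e_b)^\top Z(e_a-e_b)$ lies in $[0,2]$, and

$$\mathbb EQ=\frac{2\operatorname{tr}Z}m-\frac{2\,\mathbf 1^\top Z\mathbf 1}{m^2}\ge1-\frac2m\ge\frac34 .$$

Thus $\Pr(Q\ge1/4)\ge1/4$. Also $\mathbb E\|z\|_1\le4\theta\sqrt T\le1/10$. By Markov's inequality, $\Pr(\Omega)\ge3/20$.

**Step 2: interior thresholds.** Fix $i$ and $s\in[\tau,1-\tau]$. Write $v=v_i(s)$, $\kappa=\kappa(s)\le2/\tau$, and

$$t=\langle v,z\rangle=\theta\big((Zv)_a-(Zv)_b\big).$$

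Since $Z$ is a contraction that vanishes on $V$,

$$\mathbb Et^2\le2\theta^2\|Zv\|_{L_2}^2\le2\theta^2\|v-v'\|_{L_2}^2\qquad\text{for every }v'\in V.\tag{6}$$

We claim that

$$\mathbb E\big(|t|-|\langle v,\mu\rangle|\big)_+\lesssim\kappa\Big(\frac{\gamma^2L}R+\gamma\sqrt\tau+\frac\gamma{C^2}\Big).\tag{7}$$

If $\|v\|_{L_1}<\tau$, then (6) with $v'=0$ gives $\mathbb E|t|\le\theta\sqrt{2\kappa\tau}$, which implies (7). Suppose then that $\|v\|_{L_1}\ge\tau$.

Call $(a,b)$ *exceptional* if both $|v_a|$ and $|v_b|$ exceed $\|v\|_1/4$. At most three labels exceed this threshold, so this event has probability at most $9/m^2$. On it, $\|v\|_1<4\kappa$ and $|t|\le\|v\|_1\|z\|_2\le4\sqrt2\,\kappa\theta$. Exceptional pairs therefore contribute $O(\kappa\gamma/C^2)$.

Now condition on a pair that is not exceptional. The vector $q_y=\langle v,\tilde e_y\rangle$ satisfies $\|q\|_\infty\le\kappa$ and

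$$\|q\|_1\ge\|v\|_1-2\min\{|v_a|,|v_b|\}\ge\tfrac12\|v\|_1 .$$

Given $(a,b)$, the number $t$ is fixed, and $\langle v,\mu\rangle$ is a constant plus the variable $\xi$ of Lemma 12. That lemma bounds the conditional expectation of the integrand by

$$\frac{4H_kt^2}{\|v\|_{L_1}}+4\tau|t| .$$

By (6) and Lemma 11, the first term has expectation at most $192H_k\theta^2\kappa/R$. By (6) with $v'=0$, the second has expectation at most $4\sqrt2\,\tau\theta\kappa$. Since $H_k\lesssim L$, this proves (7).

Let $J_0$ be the part of $J(\mu,z)$ coming from $s\in[\tau,1-\tau]$. We have $\int_\tau^{1-\tau}\kappa\le6L$, so

$$\mathbb EJ_0\lesssim\frac{\gamma^2L^2}R+\gamma L\sqrt\tau+\frac{\gamma L}{C^2}.$$

Since $\Pr(\Omega)>1/10$, some outcome in $\Omega$ has $J_0\le10\,\mathbb EJ_0$. Fix such an outcome.

**Step 3: thresholds near the endpoints.** The integrand of $J$ vanishes unless $\langle v,\mu+z\rangle$ and $\langle v,\mu-z\rangle$ have opposite signs. In that case it equals the smaller of their absolute values.

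By (2), all entries of $v$ are at most $2$ when $s\le1/2$, and all are at least $-2$ when $s\ge1/2$. The vectors $\mu\pm z$ are nonnegative with mass at most $13$, so the integrand is at most $26$. Hence $J\le J_0+52\tau$, and Lemma 9 gives

$$\frac\gamma K\lesssim\frac{\gamma^2L^2}R+\frac{\gamma L}{C^2}+\gamma L\sqrt\tau+\tau .$$

Since $L\sqrt{\gamma/K}\le1$, the last two terms sum to at most $2\gamma^2/K$. For small $\gamma_0$ they are absorbed by the left side. This proves (5).

**Step 4: choice of $R$.** Take $R=\max\{1,\,2c_1K\gamma L^2\}$. Since $C\ge1/\gamma$, Theorem 4 gives $K\gamma\gtrsim1$, so $R\lesssim K\gamma L^2$.

If $\dim V\le N$, then (5) gives $K\gtrsim C^2/L\ge C/(\gamma L)$, which implies the theorem. Otherwise,

$$\min\Big\{C,\ \frac{\log C}{\gamma^2\log(1/\gamma)}\Big\}\lesssim N<\dim V\lesssim nRL\lesssim nK\gamma L^3 .\qquad∎$$

### A.5 Proof of Corollary 6

Take $\gamma=2\varepsilon$. Applying the hypothesis to constant $f$ and $\eta$, and then using (1), shows that the surrogate is $(\gamma,K)$-calibrated with $K=\max\{1,2A/\varepsilon\}$. Theorem 4 gives $K\gtrsim1/\varepsilon$. For small $\varepsilon$, this forces $K=2A/\varepsilon$ and $A\gtrsim1$. The second claim follows from Theorem 5, since $\log(1/\gamma)\le\log(K/\gamma)=\log(A/\varepsilon^2)$. ∎

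### A.6 Proof of Proposition 8

**All-pairs.** For each pair $a<b$, use one output $t$, with loss $1-t$ on label $a$, loss $t$ on label $b$, and zero on other labels. Give the outputs equal weights. Declare $a$ the winner if $t\ge1/2$, and $b$ otherwise.

The excess loss of this output is at least half of $(\eta_{\rm loser}-\eta_{\rm winner})_+$. Decode to a label with the most wins. Such a label beats every other label either directly or through one intermediate label, since a label not reached in this way would have more wins. Summing along a path to a mode gives $r\le2\binom C2\operatorname{reg}$.

**Quantiles.** Use equal weights and

$$\ell_i(t,y)=\big(\mathbb 1\{y/C\le t\}-i/n\big)(t-y/C).$$

Let $F(s)=\sum_{y\le Cs}\eta_y$ and $\hat F(s)=\frac1n\#\{i:u_i\le s\}$. The $i$-th risk has derivative $F(s)-i/n$, so

$$\operatorname{reg}=\int_0^1\frac1n\Big[\sum_{i:\,u_i\le s}\Big(\frac in-F(s)\Big)_++\sum_{i:\,u_i>s}\Big(F(s)-\frac in\Big)_+\Big]ds .$$

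For a given value of $\hat F(s)$, both sums are smallest when the indices with $u_i\le s$ are $1,\dots,n\hat F(s)$. Comparing the resulting sums with integrals gives

$$\operatorname{reg}\ge\frac12\int_0^1\Big(|\hat F-F|-\frac1n\Big)_+^2ds .$$

For $1\le y<C$, let $\hat F_y$ be the average of $\hat F$ over $[y/C,(y+1)/C)$, on which $F$ is constant. Put $\hat F_0=0$ and $\hat F_C=1$. Jensen's inequality gives

$$|\hat F_y-F(y/C)|\le\frac1n+\sqrt{2C\operatorname{reg}} .$$

Decode to a maximizer of $\hat F_y-\hat F_{y-1}$. Then $r\le4/n+\sqrt{32C\operatorname{reg}}$, and (1) proves the claim.

**The simplex.** Here $\operatorname{reg}=\sum_yu_y(\max\eta-\eta_y)$. Suppose $r>0$. The mode then has weight at most $1/2$ under $u$, so $\operatorname{reg}\ge\gamma/2$.

The set $S=\{y:\eta_y>\max\eta-r/2\}$ has at most $2/r$ elements and excludes the decoded label. That label has the largest weight, so $u(S)\le(2/r)\,u(S^c)$. Hence $u(S^c)\ge r/3$ and $\operatorname{reg}\ge r^2/6$. The geometric mean of the two bounds gives $\operatorname{reg}\ge r\sqrt{\gamma/12}$. ∎
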